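# The Largest Gain of the Best Local Bandwidth over Cross Validation in Line Transect Sampling with Monotone Detection

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Gerard and Schucany (1999) found by simulation that replacing cross validation with a local bandwidth roughly halves the mean squared error of kernel estimates in line transect sampling. We determine how large such a factor can be. For the reflected quadratic kernel and $n$ independent sighting distances, we divide the mean squared error at distance zero under least squares cross validation by that under the best nonrandom local bandwidth. The supremum of this ratio over all bounded nonincreasing densities is asymptotic to $(99n/14)^{1/2}$. The uniform density of a strip transect attains the limit, and the supremum has the same asymptotic value over smooth densities with a shoulder. A data-driven local bandwidth realizes the full gain at the uniform density. Without monotonicity the ratio can be of order $n$.

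*key words*: cross validation, detection function, monotone density, oracle inequality, relative efficiency

## 1. Introduction

A line transect survey estimates the density of a biological population by $\hat D=n\hat f(0)/(2L)$. Here $L$ is the line length, $n$ is the number of sightings, and $f$ is the probability density of their perpendicular distances (Buckland et al. 1993). Because $f$ is proportional to the probability of detection, it is ordinarily taken to be nonincreasing.

Seber (1986) proposed estimating $f(0)$ with a kernel, and Chen (1996) chose the bandwidth by least squares cross validation (LSCV). Gerard and Schucany (1999) objected that LSCV responds to the whole curve although only one value is wanted. They estimated instead the bandwidth that minimizes the asymptotic mean squared error (MSE) at zero. In simulations with three detection functions this reduced the MSE by a factor of about two. How much could be gained for other detection functions was left open.

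The theory of LSCV is mostly concerned with integrated error. Stone (1984) proved asymptotic optimality for every bounded density. Dalelane (2005) and Lerasle et al. (2016) gave finite sample oracle inequalities for criteria of this kind. For densities with jumps, van Eeden (1985) and Cline and Hart (1991) showed that the best global bandwidth has order $n^{-1/2}$, and van Es (1992) studied LSCV in such cases. Their results point to a loss of order $n^{1/2}$ wherever a discontinuous density is flat, and our extremal example rests on that observation. They do not bound the pointwise loss over a class of densities. Cai et al. (2007) established a conflict between global and pointwise minimax rates, which is a different comparison from the one made here.

Our main contribution is an upper bound that holds simultaneously for all bounded nonincreasing densities and is asymptotically exact, constant included. It needs no smoothness and no restriction on the bandwidths searched by LSCV. We know of no earlier bound of this kind.

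Section 2 defines the estimators, and Section 3 describes the bound. In Section 4 we show that a data-driven local bandwidth attains it. Section 5 treats particular detection functions. Formal statements and proofs are collected in the Appendix.

## 2. Kernel Estimation on the Transect Line

We condition on $n$ and take $X_1,\dots,X_n$ to be independent with density $f$. Let $\mathcal F$ be the class of bounded, nonincreasing, right continuous densities on $[0,\infty)$. With the quadratic kernel $K(u)=\frac34(1-u^2)_+$, the reflected estimator is

$$\hat f(x;h)=\frac1{nh}\sum_{i=1}^n\left\{K\Big(\frac{x-X_i}{h}\Big)+K\Big(\frac{x+X_i}{h}\Big)\right\}.$$

The LSCV bandwidth $\hat h_{cv}$ is any measurable minimizer, over all $h>0$, of

$$M(h)=\int_0^\infty \hat f(x;h)^2dx-\frac2n\sum_{i=1}^n\hat f_{-i}(X_i;h),$$

where $\hat f_{-i}$ is computed from the other $n-1$ observations. Write

$$r(h)=E\{\hat f(0;h)-f(0)\}^2,\qquad r^*=\inf_{h>0}r(h),\qquad r_{cv}=E\{\hat f(0;\hat h_{cv})-f(0)\}^2 .$$

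Thus $r^*$ is the exact MSE of the ideal bandwidth that a local plug-in rule tries to estimate. No bandwidth chosen independently of the sample can do better. The *gain* from local smoothing is

$$G_n(f)=r_{cv}/r^*.$$

It does not depend on the unit of distance.

## 3. The Largest Gain from a Local Bandwidth

Let $\mathrm{MISE}^*$ be the infimum over nonrandom $h$ of the mean integrated squared error. There are absolute constants $C$ and $n_0$ such that

$$G_n(f)\le C\left\{\frac{n\,\mathrm{MISE}^*}{f(0)}+\log^2n\right\}\qquad(f\in\mathcal F,\ n\ge n_0).\tag{3.1}$$

The reason is that monotonicity prevents a large bias from being confined to the line. If a bandwidth has much more bias at zero than the ideal one, then it has a comparable bias across the ideal window, and the integrated criterion registers this. Theorem 1 in the Appendix gives the proof.

Since $\mathrm{MISE}^*\le Cf(0)n^{-1/2}$ on $\mathcal F$, the gain is at most of order $n^{1/2}$. Our main result, Theorem 2, identifies the constant:

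$$\lim_{n\to\infty}n^{-1/2}\sup_{f\in\mathcal F}G_n(f)=\sqrt{\frac{99}{14}}=2.659\ldots\tag{3.2}$$

The limit is attained by the uniform density, which corresponds to certain detection within a strip. Every asymptotically extremal sequence approaches that density after rescaling. The limit is unchanged if $f$ must be infinitely differentiable with $f'(0)=0$ and $f''(0)<0$. Hence the qualitative assumptions of Gerard and Schucany (1999) do not reduce it.

For the uniform density on $[0,1]$ the calculation is short. The edge of the strip drives LSCV to a bandwidth near

$$h_n=\{56/(11n)\}^{1/2},\tag{3.3}$$

so that $r_{cv}\sim6/(5nh_n)$. On the other hand, $r(1)=1/(5n)$.

The converse takes more work. The integrated criterion may have several nearly equal minima, and LSCV could choose among them in a way that depends on the noise at zero. We show that well separated minima force the bandwidths to exceed $h_n$ by enough to offset even the least favorable choice.

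## 4. A Comparison with a Data-Driven Local Bandwidth

The gain in (3.2) can be realized without knowing $f$. Let $N(s)$ count the distances not exceeding $s$, and put $Z(s)=\{N(s)/(ns)\}^{1/2}$ and $z=5(\log n)^{1/2}$. Define

$$\tilde h=\sup\left\{h\le X_{(n)}:\ Z(s)-Z(s')\le \frac{3z}{\sqrt{ns}}\ \text{ whenever }0<s\le s'\le h\right\},\tag{4.1}$$

where $X_{(j)}$ is the $j$th smallest distance. The window is widened until the counts show a significant fall in detection. This is an instance of the method of Lepski (1990); see also Lepski and Spokoiny (1997).

By Theorem 3, the MSE of $\hat f(0;\tilde h)$ is asymptotic to $r^*$ at the uniform density. It is also at most $Cr^*\log n$ throughout $\mathcal F$, as is usual for Lepski's method. Relative to the ideal bandwidth, the worst loss of this local rule is therefore at most logarithmic, while that of LSCV is asymptotic to $(99n/14)^{1/2}$.

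## 5. Application to Particular Detection Functions

First consider the half-normal model used in the simulations of Gerard and Schucany (1999). The standard asymptotic formulas give the ratio $\lambda$ of the optimal global bandwidth to the optimal local one as

$$\lambda^5=\frac{f''(0)^2}{2f(0)\int_0^\infty f''(x)^2dx}=\frac{2\sqrt2}{3}.$$

The corresponding ratio of asymptotic MSEs is $(\lambda^4+4/\lambda)/5\approx1.0003$. This suggests that the factor of two observed in that model reflects the small sample variability of LSCV.

Other shapes behave quite differently. Theorem 4 covers three of them.

*A smooth shoulder.* For a fixed $f\in\mathcal F$ with $f'(0)=0$ and a square integrable second derivative, the gain is $O(n^{1/5})$. This order is attained when detection is certain near the line.

*A narrow peak.* Suppose that about $\alpha n^{1/2}$ sightings come from a narrow band of certain detection, with $\alpha<3^{-1/2}$, and that the rest are spread very thinly. Then LSCV smooths the peak away, and its estimate of $f(0)$ has relative error tending to 100%. The ideal local estimate is consistent. The gain again has order $n^{1/2}$, this time because of bias.

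*A blind band.* If monotonicity is dropped and detection vanishes on a narrow band beside the line, the gain can be of order $n$.

## 6. Summary and Discussion

For monotone detection functions, the advantage of the ideal local bandwidth over LSCV can reach $(99n/14)^{1/2}$ asymptotically, and it cannot be larger. The same limit holds when LSCV is replaced by the bandwidth that minimizes the true mean integrated squared error. The worst loss is therefore caused by the global criterion itself.

The constant pertains to the quadratic kernel and to MSE conditional on $n$. We do not claim it for the unconditional MSE of $\hat D$, nor as an approximation at small sample sizes. The benchmark $r^*$ is a minimum over nonrandom bandwidths, so (3.2) does not exclude superefficiency of a data-dependent rule at particular densities. The adaptive estimator with one bandwidth per observation is not treated.

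## Appendix

By rescaling, take $f(0)=1$. The letter $C$ denotes absolute constants, $n$ exceeds an absolute constant $n_0$, and $\ell=\log n$. Norms are those of $L^2(0,\infty)$. We write $P_n$ for the empirical distribution and $P$ for the distribution of one observation.

Let $k=2K$ on $[0,\infty)$, so that $\int k=1$ and $\int k^2=6/5$. Put $f_h=E\hat f(\cdot;h)$ and

$$b(h)=1-f_h(0)\in[0,1],\qquad \xi(h)=\hat f(0;h)-f_h(0),$$

$$S(h)=\|f_h-f\|^2,\qquad I(h)=S(h)+\frac3{5nh},\qquad I^*=\inf_hI(h).$$

Set $v=1-f$ and $\bar v(s)=s^{-1}\int_0^sv$. Then $b(h)=\int_0^1k(y)v(hy)dy$.

Let $\bar K=K*K$ and $J=2K-\bar K$. For an even function $g$ write

$$g^{(h)}(x,y)=h^{-1}[g\{(x-y)/h\}+g\{(x+y)/h\}].$$

The operator $T$ with kernel $K^{(h)}$ is a contraction in both $L^2$ and $L^\infty$. We have $f_h=Tf$, and $T^2$ has kernel $\bar K^{(h)}$. Consequently

$$S(h)=\|f\|^2-\iint J^{(h)}(x,y)f(x)f(y)\,dx\,dy.\tag{A.1}$$

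Since $\bar K(0)=3/5$,

$$|\mathrm{MISE}(h)-I(h)|=n^{-1}\left|h^{-1}E\bar K(2X_1/h)-\|f_h\|^2\right|\le n^{-1}.\tag{A.2}$$

### Lemma 1

Let $f\in\mathcal F$. For all $h,t>0$,

$$b(h)\le b(t)+\{6S(h)/(5t)\}^{1/2},\tag{A.3}$$

$$nr(t)\ge\frac{6/5-3b(t)/2}{t}-1,\qquad \frac1t\ge1-\bar v(t)\ge1-2b(t)^{1/2},\qquad v(t/2)\le\frac{16}5b(t).\tag{A.4}$$

Moreover $nr^*\ge1/C$. If $r^*\le r_0=5\times10^{-7}$ and $r(t)\le2r^*$, then $1/t\le16nr^*$.

**Proof:**

Both $K$ and the even extension of $f$ are mixtures of indicators of centered intervals. Their convolution is therefore largest at zero, that is, $f_h(x)\le f_h(0)$. Hence

$$b(h)-b(t)=\int t^{-1}k(x/t)\{f(x)-f_h(0)\}dx\le\int t^{-1}k(x/t)\{f(x)-f_h(x)\}dx,$$

and the Cauchy–Schwarz inequality gives (A.3).

The first part of (A.4) follows from $k\le3/2$ and

$$n\operatorname{var}\hat f(0;t)=t^{-1}\int k(y)^2\{1-v(ty)\}dy-f_t(0)^2.$$

Next, $t\{1-\bar v(t)\}=\int_0^tf\le1$. For $0<\eta\le1$ we have $k\ge\eta$ on $[0,1-\eta]$, so $\bar v(t)\le\eta+b(t)/\eta$. Minimizing over $\eta$ gives the second part. The third follows from $\int_{1/2}^1k=5/16$.

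If $b(t)\le10^{-3}$, then (A.4) yields $nr(t)\ge1/(8t)\ge1/9$. Otherwise $r(t)>10^{-6}$. These two facts prove the remaining assertions. ‖

From now on $t$ denotes a bandwidth with $r(t)\le(1+n^{-1})r^*$.

### Lemma 2

Let $f\in\mathcal F$, write $f(x)=\mu(x,\infty)$ for a probability measure $\mu$ on $(0,\infty)$, and put $c=33/280$. Then

$$S(h)\le2ch\,\sup_x\mu[x,x+4h],\qquad I^*\le2\sqrt2\,ch_n=\{99/(175n)\}^{1/2}.\tag{A.5}$$

Also $|S''(h)|\le C/h$, and

$$S'(h)=\iint\left\{H\Big(\frac{|s-s'|}h\Big)-H\Big(\frac{s+s'}h\Big)\right\}d\mu(s)d\mu(s').\tag{A.6}$$

Here $H$ decreases from $H(0)=c$ to a minimum greater than $-c$, then increases to zero, and vanishes on $[2,\infty)$.

**Proof:**

Let $\psi(x)=1\{x>0\}-\int_{-\infty}^xK$ and $\Gamma(u)=\int_{-\infty}^\infty\psi(x)\psi(x+u)dx$. The function $\Gamma$ is even and vanishes outside $[-2,2]$. It satisfies

$$|\Gamma|\le\Gamma(0)=\tfrac18\int_0^1(2-3x+x^3)^2dx=c.$$

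The even extension of $f-f_h$ is $\int[\psi\{(x+s)/h\}-\psi\{(x-s)/h\}]d\mu(s)$ almost everywhere. Therefore

$$S(h)=h\iint\left\{\Gamma\Big(\frac{s-s'}h\Big)-\Gamma\Big(\frac{s+s'}h\Big)\right\}d\mu(s)d\mu(s').$$

The integrand vanishes unless $|s-s'|\le2h$, which gives the first bound in (A.5). The second follows by minimizing $2ch+3/(5nh)$, since $ch_n^2=3/(5n)$.

Differentiation gives (A.6) with $H(u)=\Gamma(u)-u\Gamma'(u)$. The distributional derivative of $\psi$ is $\delta_0-K$, so $\Gamma''=J$ on $(0,\infty)$ and $H'(u)=-uJ(u)$. Boundedness of $uH'(u)$ gives the bound on $S''$. On $[0,1]$,

$$J(u)=\tfrac9{10}-\tfrac34u^2-\tfrac38u^3+\tfrac3{160}u^5$$

is decreasing, with $J(0.8)>0$ and $-0.21<J(1)<0$. On $[1,2]$ we have $J=-\bar K\le0$. Thus $J$ changes sign once, at some $u_0\in(0.8,1)$, and $H$ has the stated shape. Finally,

$$c-H(u_0)\le\int_0^1uJ(u)du+0.2(0.21)<0.191+0.042<2c.\quad\|$$

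### Lemma 3

Let $f$ be any density bounded by 1, and let $\dot\xi$ be the derivative of $\xi$ with respect to $w=1/h$. Then

$$E\xi^2\le\frac{6w}{5n},\qquad E\dot\xi^2\le\frac9{5nw},\qquad E\sup_{h\ge h_0}\xi(h)^2\le\frac3{nh_0}\quad(h_0>0).\tag{A.7}$$

Suppose further that every value of $f$ on $(x-a,x)\subset(0,\infty)$ exceeds every value on $(x+d,x+d+a)$ by at least $\eta$. Then

$$S(h)\ge a\eta^2/16\qquad\text{whenever } 2a+d\le\eta h/3.\tag{A.8}$$

**Proof:**

We have $\xi=(P_n-P)\{wk(wX)\}$. This is Lipschitz in $w$ and vanishes at $w=0$. Its derivative is $\dot\xi=(P_n-P)k_1(wX)$, where $k_1(u)=\frac32(1-3u^2)1\{u<1\}$. Direct integration gives

$$\int k^2=\tfrac65,\qquad\int kk_1=\tfrac35,\qquad\int k_1^2=\tfrac95.\tag{A.9}$$

The first two bounds in (A.7) follow. For the third, use $\sup_{h\ge h_0}\xi^2\le\int_0^{1/h_0}2|\xi\dot\xi|dw$ and the Cauchy–Schwarz inequality.

Since $|f_h'|\le h^{-1}\int|K'|=3/(2h)$, the function $f_h$ varies by at most $\eta/2$ on $(x-a,x+d+a)$. Hence $|f-f_h|\ge\eta/4$ throughout one of the two intervals, which proves (A.8). ‖

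The next lemma follows the usual decomposition of the LSCV criterion, as in Stone (1984). It is arranged to cover all $h>0$ and to control moments.

### Lemma 4

There is an absolute constant $C_0\ge2$ with the following property. For any density $f\le1$, define the nonrandom set

$$\mathcal H=\{h:\ I(h)^{1/2}\le (I^*)^{1/2}+C_0\ell n^{-1/2}\}.$$

Then $\hat h_{cv}\in\mathcal H$ on an event $\Omega$ satisfying

$$P(\Omega^c)\le n^{-12},\qquad E\big[\{\hat f(0;\hat h_{cv})-1\}^2;\Omega^c\big]\le Cn^{-2}.$$

**Proof:**

We use the following consequence of the exponential inequality of Giné et al. (2000); see also Houdré and Reynaud-Bouret (2003). Suppose $q$ is symmetric, $|q|\le\alpha$ and $\sup_xEq(x,X_1)^2\le\beta^2$. Let $q^\circ$ be the degenerate part in its Hoeffding decomposition. Then, for $1\le y\le n$,

$$P\Big\{\Big|\sum_{i\ne j}q^\circ(X_i,X_j)\Big|>C(n\beta y+\alpha y^2)\Big\}\le Ce^{-y}.\tag{A.10}$$

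With $Q=(1-n^{-1})\bar K-2K$, the criterion is

$$M(h)=\frac3{5nh}+\frac1{n^2h}\sum_i\bar K(2X_i/h)+\frac1{n(n-1)}\sum_{i\ne j}Q^{(h)}(X_i,X_j).\tag{A.11}$$

*Small bandwidths.* Let $\Pi(h)$ count the ordered pairs $i\ne j$ with $|X_i-X_j|\le h$. By (A.11),

$$M(h)\ge\frac3{nh}\left\{\frac15-\frac{\Pi(h)}{n-1}\right\}.$$

Thus $M(h)\to\infty$ almost surely as $h\to0$, while $hM(h)\to-9/5$ as $h\to\infty$. The minimum therefore exists and is negative, so $\Pi(\hat h_{cv})>(n-1)/5$.

Put $h_1=1/(20n)$, so that $E\Pi(h_1)\le(n-1)/10$. Apply Hoeffding's inequality to the linear part of $\Pi(h_1)$, and (A.10) with $\alpha=1$ and $\beta^2=2h_1$ to its degenerate part. This gives $\Pi(h_1)\le(n-1)/10+C\ell n^{1/2}$ with probability at least $1-n^{-13}$. On that event $\hat h_{cv}>h_1$.

*Other bandwidths.* Fix $h\ge h_1$. The kernel $Q^{(h)}$ has mean $S(h)-\|f\|^2+O(n^{-1})$, and

$$EQ^{(h)}(x,X_1)=(\mathrm{Id}-T)^2f(x)-f(x)-n^{-1}T^2f(x).$$

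Let $\Xi=-\|f\|^2-2(P_n-P)f$, which does not depend on $h$. Apart from an error bounded by $C/n$, the difference $M(h)-\Xi-I(h)$ is a sum of three terms. Each of the following bounds holds with probability at least $1-n^{-16}$.

1. The second term of (A.11) is at most $N(h)/(n^2h)\le C(nh+\ell)/(n^2h)\le C\ell/n$.
2. The linear term is $2(P_n-P)(\mathrm{Id}-T)^2f$. The function $(\mathrm{Id}-T)^2f$ is bounded by 2 and has variance at most $4S(h)$. Bernstein's inequality bounds the term by $C[\{\ell S(h)/n\}^{1/2}+\ell/n]$.
3. For the degenerate term, take $\alpha=\beta^2=C/h$ in (A.10). The resulting bound is $C\{\ell/(nh^{1/2})+\ell^2/n\}$.

Together these give

$$|M(h)-\Xi-I(h)|\le C\big[\ell\{I(h)/n\}^{1/2}+\ell^2/n\big].\tag{A.12}$$

By (A.1) and (A.11), both $M$ and $I$ are Lipschitz in $1/h$ with an absolute constant. A union bound over $1/h\in\{1/n,2/n,\dots,20n\}$ therefore extends (A.12) to all $h\ge h_1$. Let $\Omega$ be the event that this extension holds and $\hat h_{cv}>h_1$. Then $P(\Omega^c)\le n^{-12}$.

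We have $I^*\le\|f\|^2\le1$, whereas $I\ge12$ on $(0,h_1]$. So $I^*$ is approached on $[h_1,\infty)$. Combining (A.12) with $M(\hat h_{cv})\le M(h)$ and solving the quadratic inequality gives $\hat h_{cv}\in\mathcal H$ on $\Omega$.

*Moments.* If $\hat h_{cv}\le h$, the graph joining observations within distance $h$ has more than $(n-1)/10\ge10$ edges. It therefore contains a forest with five edges. A given such forest occurs with probability at most $(2h)^5$, as one sees by integrating out leaves in turn. Hence $P(\hat h_{cv}\le h)\le n^{10}(2h)^5$, and $E\hat h_{cv}^{-4}\le Cn^8$. Since $\hat f(0;h)\le3/(2h)$, the Cauchy–Schwarz inequality gives the last assertion. ‖

By Lemma 4 and Minkowski's inequality,

$$r_{cv}^{1/2}\le\sup_{\mathcal H}b+\Big(E\sup_{\mathcal H}\xi^2\Big)^{1/2}+C/n.\tag{A.13}$$

### Theorem 1

Inequality (3.1) holds for every $f\in\mathcal F$ and $n\ge n_0$.

**Proof:**

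On $\mathcal H$ we have $I(h)\le a$, where $a=2I^*+2C_0^2\ell^2/n$. In particular $h\ge3/(5na)$. By (A.7) and Lemma 1, $E\sup_{\mathcal H}\xi^2\le5a\le Cnar^*$.

If $r^*\le r_0$, Lemma 1 also gives

$$\sup_{\mathcal H}b^2\le2b(t)^2+12a/(5t)\le Cr^*(1+na).$$

If $r^*>r_0$, the final bound follows from $b\le1$. Now apply (A.13) and (A.2). ‖

### Theorem 2

(a) As $n\to\infty$, $\sup_{f\in\mathcal F}G_n(f)\sim(99n/14)^{1/2}$. The same relation holds for $G_n$ at the uniform density. It also holds for the supremum over those $f\in\mathcal F$ that have bounded derivatives of all orders and satisfy $f'(0)=0$ and $f''(0)<0$.

(b) If $f_n\in\mathcal F$, $f_n(0)=1$ and $G_n(f_n)\sim(99n/14)^{1/2}$, then $f_n\to1_{[0,1)}$ in $L^1$.

**Proof:**

Take any sequence $f=f_n$ in $\mathcal F$. By (A.5),

$$\sup_{\mathcal H}I-I^*=O(\ell n^{-3/4})=o(h_n).\tag{A.14}$$

Since $3/(5nh)=ch_n^2/h$ and $2\sqrt2<3$, it follows that $\mathcal H\subset[h_n/3,\infty)$ for large $n$. By passing to subsequences, we need only consider two cases.

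*Case 1: $nr^*\to\infty$.* By (A.7), $E\sup_{\mathcal H}\xi^2=O(n^{-1/2})=o(n^{1/2}r^*)$. If $r^*$ stays away from zero, then $G_n$ is bounded. If $r^*\to0$, then $b(t)\to0$, and (A.4) gives $6/(5t)\le\{1+o(1)\}nr^*$. Combining (A.3), (A.5), (A.13) and (A.14),

$$\limsup n^{-1/2}G_n\le(99/175)^{1/2}<(99/14)^{1/2}.$$

*Case 2: $nr^*$ is bounded.* Now $b(t)=O(n^{-1/2})$. Lemma 1 provides a constant $\tau>0$ such that

$$t\ge4\tau,\qquad\mu(0,2\tau]=v(2\tau)=O(n^{-1/2}),\qquad nr^*\ge\tfrac15-o(1).\tag{A.15}$$

We bound $r_{cv}$ in three steps.

*Step 1: the bias is negligible.* We claim that $\sup_{\mathcal H}b^2=o(n^{-1/2})$. For $h\le2\tau$ we have $b(h)\le v(2\tau)$. It remains to treat a subsequence along which $\mathcal H$ contains some $h>2\tau$.

Fix $\Lambda>0$ and put $d=4\Lambda n^{-1/2}$. Suppose that $\mu[x,x+d]\ge\eta>0$ infinitely often, where $x$ may depend on $n$. By (A.15), $x\ge\tau$ eventually. Then (A.8) with $a=\eta\tau/4$ bounds $S(h)$ away from zero, contradicting (A.5) and (A.14). Thus $\sup_x\mu[x,x+d]\to0$, and (A.5) gives

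$$n^{1/2}I^*\le n^{1/2}I(\Lambda n^{-1/2})\le3/(5\Lambda)+o(1).$$

As $\Lambda$ is arbitrary, $I^*=o(n^{-1/2})$. Hence $\sup_{\mathcal H}S=o(n^{-1/2})$ by (A.14), and the claim follows from (A.3).

*Step 2: the position of $\mathcal H$.* Parametrize bandwidths by $x=h_n/h$, and fix $\varepsilon\in(0,1)$. Lemma 2 gives $|I''(h)|\le C/h_n$ for $h\ge h_n/6$. So, for $h\in\mathcal H$ and $|\delta|\le1/6$,

$$0\le I(h+\delta h_n)-I^*\le o(h_n)+\delta h_nI'(h)+C\delta^2h_n.$$

It follows that $I'(h)=S'(h)-cx^2\to0$ uniformly on $\mathcal H$.

For $x\ge\varepsilon$, the second term in (A.6) is at most $c\mu(0,2h]^2=o(1)$ in absolute value. With $\Psi=1-H/c$, we obtain

$$1-x^2=\iint\Psi(|s-s'|/h)\,d\mu(s)d\mu(s')+o(1),\tag{A.16}$$

uniformly over $h\in\mathcal H$ with $x\ge\varepsilon$. By Lemma 2, $\Psi$ rises from 0 to a maximum below 2 and then falls to 1. Therefore $0\le\Psi(u')\le2\Psi(u)$ whenever $u'\le u$.

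Let $x_n^+$ and $x_n^-$ be the largest and smallest values of $x\ge\varepsilon$ arising from $\mathcal H$, if there are any. Pass to a subsequence on which they converge to $x^+$ and $x^-$. By (A.16),

$$x^-\le x^+\le1,\qquad 1-(x^-)^2\le2\{1-(x^+)^2\}.$$

If $x^+\ge0.6$, these inequalities give $x^+-x^-\le\{1-(x^+)^2\}/x^+\le\frac83(1-x^+)$. If $x^+<0.6$, then $1.35x^+<1$. In either event,

$$x^++0.35(x^+-x^-)\le1.\tag{A.17}$$

*Step 3: the noise.* Put $W_n(x)=(5nh_n/6)^{1/2}\xi(h_n/x)$. Then

$$\sup_{h\in\mathcal H}W_n(h_n/h)^2\le\sup_{x\le\varepsilon}W_n(x)^2+W_n(x_n^+)^2+\int_{x_n^-}^{x_n^+}\{-2W_n(x)W_n'(x)\}_+dx,$$

where the last two terms are omitted if $x_n^+$ does not exist. By (A.7), the first two terms have expectations at most $3\varepsilon$ and $x_n^+$. The expected integrand is at most $\sqrt6$.

Fix $x>0$. By (A.15), $f\to1$ uniformly on $[0,h_n/x]$. By (A.9), the variances of $W_n(x)$ and $W_n'(x)$ tend to $x$ and $3/(2x)$, and their covariance tends to $1/2$. Their summands are $O\{(nh_n)^{-1/2}\}$, so the pair converges in law to a centered normal pair $(U,V)$ with these moments. Convergence of the second moments makes the products uniformly integrable.

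The correlation of $U$ and $V$ is $\rho=6^{-1/2}$, and

$$E|UV|=(2/\pi)\sigma_U\sigma_V\{(1-\rho^2)^{1/2}+\rho\arcsin\rho\}.$$

The expected integrand therefore tends to

$$E|UV|-EUV=\frac{\sqrt5+\arcsin(6^{-1/2})}{\pi}-\frac12<0.35.$$

Dominated convergence and (A.17) give $\limsup E\sup_{\mathcal H}W_n^2\le1+3\varepsilon$. Letting $\varepsilon\downarrow0$, and using Step 1 and (A.13),

$$r_{cv}\le\{1+o(1)\}\frac6{5nh_n}.\tag{A.18}$$

With (A.15), this gives $G_n\le\{6+o(1)\}/h_n$. Since $6/h_n=(99n/14)^{1/2}$, the upper bound in (a) is proved.

*Attainment.* Let $f=1_{[0,1)}$. Then $S(h)=ch$ for $h\le1$, and $S$ is nondecreasing by (A.6). So (A.14) implies $\sup_{h\in\mathcal H}|h/h_n-1|\to0$. In particular $b=0$ on $\mathcal H$. The bound on $\dot\xi$ in (A.7) gives

$$E\sup_{h\in\mathcal H}\{\xi(h)-\xi(h_n)\}^2=o\{(nh_n)^{-1}\}.$$

The event $\Omega^c$ is negligible, by Lemma 4 and the bound $|\xi(h_n)|\le3/(2h_n)$. Hence $r_{cv}\sim E\xi(h_n)^2\sim6/(5nh_n)$. Since $r^*\le r(1)=1/(5n)$, the upper bound is attained.

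For the smooth class, let $\Phi$ be the standard normal distribution function and consider the densities

$$\Phi\{(1-x)/\sigma\}-\Phi\{(-1-x)/\sigma\},\qquad x\ge0.$$

They have all the properties listed in (a). Fix $n$ and let $\sigma\to0$. They converge almost everywhere to $1_{[0,1)}$, their values at zero tend to 1, and $r(1)\to1/(5n)$. By Fatou's lemma, the lower limit of their $r_{cv}$ is at least that of the uniform density. This proves (a).

*Extremal sequences.* Under the hypothesis of (b), no subsequence falls under Case 1. Then (A.15) and (A.18) force $nr^*\to1/5$. By (A.4), $t\to1$ and $\bar v(t)\to0$. Thus $\int_0^1f_n\to1$, which proves (b) because $f_n\le1$. ‖

By (A.2), a minimizer of the mean integrated squared error also lies in $\mathcal H$. Theorem 2 therefore holds for that bandwidth as well.

### Theorem 3

For the bandwidth (4.1), $E\{\hat f(0;\tilde h)-f(0)\}^2\le Cr^*\log n$ for all $f\in\mathcal F$ and $n\ge n_0$. For the uniform density this MSE is asymptotic to $r^*$.

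**Proof:**

A binomial variable $N$ with mean $m$ satisfies $P(|N^{1/2}-m^{1/2}|>y)\le2e^{-y^2/2}$, by Chernoff's bounds. Apply this with $y=4\ell^{1/2}$ at points where $EN(s)=0,1,\dots,n$, and use monotonicity between them. On an event $\Omega'$ of probability at least $1-4n^{-7}$,

$$\big|Z(s)-\{1-\bar v(s)\}^{1/2}\big|\le z(ns)^{-1/2}\quad\text{for all }s>0.\tag{A.19}$$

The definition of $\tilde h$ ensures $\tilde h\ge X_{(5)}$. Also $P(X_{(5)}\le s)\le(ns)^5$, so $E\tilde h^{-4}\le Cn^4$. The complement of $\Omega'$ therefore contributes $O(n^{-3/2})$ to the MSE.

Let $h_0$ be the largest $s\le1/2$ with $\bar v(s)\le z(ns)^{-1/2}$. Then $h_0\ge z^2/n$. On $\Omega'$ we have $X_{(n)}\ge(1-zn^{-1/2})^2\ge1/2$, and

$$1-2z(ns)^{-1/2}\le Z(s)\le1+z(ns)^{-1/2}\qquad(s\le h_0).$$

Hence $\tilde h\ge h_0$. For $h_0\le s<\tilde h$, (4.1) and (A.19) give $|Z(s)-1|\le5z(nh_0)^{-1/2}$. Thus $|Z(y\tilde h)-1|\le5z(nyh_0)^{-1/2}$ for $0<y<1$. The identity $\hat f(0;h)=\int_0^13y^2Z(yh)^2dy$ now yields

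$$\{\hat f(0;\tilde h)-1\}^2\le Cz^2/(nh_0)\quad\text{on }\Omega'.$$

It remains to show that $1/(nh_0)\le Cr^*$. This is immediate if $h_0=1/2$ or $r^*>r_0$. Otherwise $\bar v(h_0)=z(nh_0)^{-1/2}$. If $t<2h_0$, use $1/t\le16nr^*$. If $t\ge2h_0$, use $\bar v(h_0)\le v(t/2)\le16b(t)/5$.

For $f=1_{[0,1)}$, (A.19) gives $\tilde h=X_{(n)}$ on $\Omega'$. Since $|k_1|\le3$,

$$|\hat f(0;X_{(n)})-\hat f(0;1)|\le3(1/X_{(n)}-1),$$

and the right side has second moment $O(n^{-2})$. The MSE is therefore asymptotic to $r(1)=1/(5n)$. This is asymptotic to $r^*$ by (A.15). ‖

### Theorem 4

(a) Fix $f\in\mathcal F$ with $f'$ absolutely continuous, $f'(0)=0$ and $\|f''\|<\infty$. Then $G_n(f)=O(n^{1/5})$. This order is exact if $f$ is constant near zero.

(b) Let $0<\alpha<3^{-1/2}$ and $s=\alpha n^{-1/2}$. Let $f_n$ equal 1 on $[0,s)$, equal $1/n$ on $[s,s+n(1-s))$, and vanish elsewhere. Then $\hat f(0;\hat h_{cv})\to0$ in mean square, $r^*\to0$, and $\liminf n^{-1/2}G_n(f_n)\ge5\alpha/6$.

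(c) There are nonmonotone densities with $f_n\le f_n(0)=1$ for which $G_n(f_n)$ has order $n$.

**Proof:**

(a) Plancherel's identity for the even extension of $f$ gives $S(h)\sim h^4\|f''\|^2/100$ as $h\to0$. The upper bound follows from Theorem 1.

The function $S$ is continuous and positive, and it tends to $\|f\|^2$ at infinity. Consequently $\sup_{h\in\mathcal H}|h/h^\circ-1|\to0$, where $h^\circ=\{15/(n\|f''\|^2)\}^{1/5}$. If $f$ is constant near zero, the attainment argument of Theorem 2 gives $r_{cv}\sim6/(5nh^\circ)$. A fixed bandwidth gives $r^*=O(n^{-1})$.

(b) We have $J^{(h)}\le9/(5h)$ and $\int|J^{(h)}(x,y)|dy\le3$. By (A.1),

$$I(h)\ge\|f_n\|^2+\frac{3(1-3\alpha^2)}{5nh}-\frac Cn.$$

Since $I^*\le\|f_n\|^2$, (A.14) implies $n^{1/2}\inf\mathcal H\to\infty$. On $\mathcal H$, then, $E\hat f(0;h)\le3s/(2h)+1/n\to0$ uniformly. By (A.7) and Lemma 4, $\hat f(0;\hat h_{cv})\to0$ in mean square, and so $r_{cv}\to1$. On the other hand, $r^*\le r(s)\le6/(5ns)$.

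(c) Let $f_n$ be the indicator of $[0,n^{-2})\cup[d,d+1-n^{-2})$, where $d=\Lambda n^{-1/2}$. Its even extension has six unit jumps, so $S(h)\le18ch$. Thus $\sup_{\mathcal H}I\le Cn^{-1/2}$, with $C$ free of $\Lambda$. Applying (A.8) at the last jump gives $S(h)\ge\min(h,1)/C$. For a sufficiently large fixed $\Lambda$, therefore, $\mathcal H\subset(0,d)$ eventually.

With probability tending to one no observation falls below $d$, and then $\hat f(0;\hat h_{cv})=0$ on $\Omega$. Hence $\liminf r_{cv}\ge1$, and $r_{cv}$ is bounded by (A.7) and (A.13). Also $r^*\le r(1)=O(n^{-1})$. The proof that $nr^*\ge1/C$ in Lemma 1 uses only $f\le1$, so $r^*$ has exact order $n^{-1}$. ‖
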